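\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Polynomial-Time Fair and Efficient Allocation\\ for a Fixed Number of Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the division of $m$ indivisible goods among $n$ agents with nonnegative additive valuations. Mahara showed that, for fixed $n$, one can find in polynomial time an allocation that is envy-free up to one good (EF1) and fractionally Pareto optimal (fPO). His algorithm inserts agents one by one, moves goods along alternating paths, and is analyzed with a lexicographic potential.

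We give a short, self-contained proof of this theorem. For each vector of bundle sizes, take the allocation that maximizes the product of the values of the individual goods to their owners, with ties broken by a fixed rule. A one-line recurrence computes all these allocations. Each one with a positive product is fPO, and an elementary auction, used only in the analysis, shows that one of these is EF1. For fixed $n$, the algorithm takes $O(m^n)$ arithmetic operations. It needs no special treatment of degenerate instances or of instances that violate Hall's condition.
\end{abstract}

\section{Introduction}\label{sec:int}

Fair division asks for allocations that treat the agents equitably and waste nothing. With divisible goods, market equilibria meet both demands: they yield allocations that are envy-free and Pareto optimal (PO)~\cite{Var74}. With indivisible goods envy may be unavoidable, and the usual requirement is \emph{envy-freeness up to one good} (EF1)~\cite{LMMS04,Bud11}. A natural strengthening of PO is \emph{fractional Pareto optimality} (fPO), which also excludes improvements that split goods.

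For additive valuations, Caragiannis et al.~\cite{CKM19} obtained EF1 and PO together by maximizing Nash social welfare, an NP-hard task. Barman, Krishnamurthy, and Vaish~\cite{BKV18} obtained them in pseudo-polynomial time, and proved by a limit argument that EF1 is compatible even with fPO. Mahara~\cite{Mah24} then computed an EF1 and fPO allocation in polynomial time for any fixed number of agents. The purpose of this paper is to give an elementary proof of Mahara's theorem.

\subsection{Related Work}

\paragraph{Algorithms based on prices and weights}
The algorithms of~\cite{BKV18,GM24,Mah24} maintain a market equilibrium and alternate between raising prices and moving goods along alternating paths. The main difficulty is to bound the number of steps, and Mahara~\cite[Appendix~B]{Mah24} reports a gap at this point in~\cite{GM24}.

More recently, Shah~\cite{Shah27} reports a strongly polynomial algorithm for EF1 and fPO with any number of agents, which he cites as [DIM$^+$26]. It computes agent weights under which the goods that only one agent can receive have bounded total price. That result is stronger than the theorem proved here. We know it only through Shah's account, so our detailed comparison is with~\cite{Mah24}.

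\paragraph{Algorithms based on enumeration}
For fixed $n$, the fPO allocations of a non-degenerate instance can be listed in polynomial time~\cite{BS24,SS22}. Garg and Murhekar~\cite{GM24} perturb the input, list these allocations, and select one that is EF1. Mahara~\cite{Mah25} does the same for chores. This approach is the closest to ours. It relies on a separate existence theorem, and in both papers the output is guaranteed to be only PO for the unperturbed input.

\paragraph{Origins of our tools}
Our auction is an indivisible variant of the auctions of Bertsekas~\cite{Ber88} for assignment and of Garg and Kapoor~\cite{GK06} for market equilibria. Comparing bundle prices up to one good, and passing to a limit over finitely many allocations, are ideas of~\cite{BKV18}. The cycle argument in Lemma~\ref{lem:fpo} is the standard criterion for fPO (see~\cite{SS22}). Indexing allocations by their bundle sizes corresponds to indexing the regions of a generic tropical hyperplane arrangement by their coarse types~\cite{DJS12}.

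\subsection{Our Contributions}

We give a new proof of the main theorem of~\cite{Mah24}, in the following form.

\begin{theorem}\label{thm:main}
Fix the number $n$ of agents. Given nonnegative additive valuations over $m$ goods, an allocation that is EF1 and fPO can be found with $O(m^n)$ arithmetic operations and comparisons. For rational values, the running time is polynomial in the length of the input.
\end{theorem}

The proof invokes no outside result. A short addition, which uses one lemma of~\cite{BKV18}, recovers the second theorem of~\cite{Mah24} as well.

\begin{theorem}\label{thm:nash}
Under the assumptions and within the time bounds of Theorem~\ref{thm:main}, one can find an EF1 and fPO allocation whose Nash social welfare is at least $\mathrm{e}^{-1/\mathrm{e}}$ times the maximum.
\end{theorem}

\subsection{Our Techniques}

In~\cite{Mah24}, a single process must both reach a fair allocation and do so quickly. This requires a reduction to instances that satisfy Hall's condition, an induction on the agents, simultaneous transfers along shortest paths, three kinds of price increase, and a lexicographic potential built from distances in a changing graph.

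We avoid all of these by separating the two tasks. Existence comes from an auction with one rule: an agent who is under budget takes a good with the best value per unit of price, and that price rises slightly. The auction may be slow, but it is never run. Its outcome is nearly EF1, and it nearly maximizes the product of the values of the goods among allocations with the same bundle sizes. In the limit both properties are exact.

The second property implies fPO. It also tells the algorithm where to look, since there are only $O(m^{n-1})$ vectors of bundle sizes. The algorithm therefore computes no prices, weights, or paths, and it works directly with the given values.

\subsection{Organization}

Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:alg} describes the algorithm and the auction, and Section~\ref{sec:ana} proves Theorem~\ref{thm:main}. Section~\ref{sec:con} concludes. Theorem~\ref{thm:nash} is proved in Appendix~\ref{ap:nash}.

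\section{Preliminaries}\label{sec:pre}

\paragraph{The fair division model}
Write $[q]=\{1,\dots,q\}$. The agents are $N=[n]$ and the goods are $M=[m]$. Agent $i$ has a value $v_{ig}\ge0$ for good $g$, and $v_i(S)=\sum_{g\in S}v_{ig}$. An \emph{allocation} $\bx=(\bx_i)_{i\in N}$ of a set of goods partitions it into $n$ possibly empty bundles. Unless we say otherwise, this set is $M$. A \emph{fractional allocation} gives agent $i$ a share $z_{ig}\ge 0$ of each good $g$, where $\sum_i z_{ig}\le1$. It is worth $\sum_g z_{ig}v_{ig}$ to her.

A good that is worthless to everyone can be set aside and given to any agent at the end, since it changes the value of no bundle. We thus assume that $m\ge1$ and that $\max_i v_{ig}>0$ for every good $g$.

\paragraph{Fairness and efficiency notions}
An allocation $\bx$ is \emph{EF1} if
\[
\min_{g\in M}v_i(\bx_j\setminus\{g\})\le v_i(\bx_i)\qquad\text{for all } i,j\in N.
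\]
If $i$ envies $j$, a good that achieves this inequality must lie in $\bx_j$, so this is the usual definition. An allocation is \emph{fPO} if no fractional allocation is at least as good for every agent and strictly better for some agent. The \emph{Nash social welfare} of $\bx$ is $(\prod_i v_i(\bx_i))^{1/n}$.

\paragraph{Canonical allocations}
Let $\bx$ be an allocation of $[t]$, where $0\le t\le m$. Its \emph{size vector}, \emph{product}, and \emph{rank} are
\[
s(\bx)=(|\bx_1|,\dots,|\bx_n|),\qquad
\pi(\bx)=\prod_{i\in N}\prod_{g\in\bx_i}v_{ig},\qquad
r(\bx)=\sum_{i\in N}\sum_{g\in\bx_i}i\,n^{g}.
\]
Note that $\pi$ multiplies the values of single goods, not of bundles. The rank serves only to break ties. By uniqueness of base-$n$ expansions, distinct allocations of $[t]$ have distinct ranks. Hence we can order them totally by writing $\by\succ\bx$ if $\pi(\by)>\pi(\bx)$, or if $\pi(\by)=\pi(\bx)$ and $r(\by)>r(\bx)$.

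An allocation $\bx$ with $\pi(\bx)>0$ is \emph{product-maximal} if no allocation $\by$ with $s(\by)=s(\bx)$ has $\pi(\by)>\pi(\bx)$. It is \emph{canonical} if no such $\by$ has $\by\succ\bx$. Canonical allocations are product-maximal.

\paragraph{Prices}
For positive prices $\bp=(p_g)_{g\in M}$, let $\bp(S)=\sum_{g\in S}p_g$. The \emph{maximum bang-per-buck ratio} of agent $i$ is $\alpha_i=\max_{g\in M}v_{ig}/p_g$. Thus $v_{ig}\le\alpha_ip_g$ for all $i$ and $g$.

\section{Our Algorithms}\label{sec:alg}

\paragraph{Main algorithm}
Algorithm~\ref{alg:main} fills a table $T$ with one allocation for each size vector, adding the goods in order. It then looks for an EF1 entry. Here $e_i$ is the $i$-th unit vector, and $\bx+_i t$ denotes $\bx$ with good $t$ added to the bundle of agent $i$.

\begin{algorithm}[ht]
\caption{Main Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\State $T[0,\dots,0]\gets(\emptyset,\dots,\emptyset)$
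\For{$t=1,\dots,m$ and each $k\in\mathbb{Z}_{\ge0}^n$ with $\sum_ik_i=t$}
\State $T[k]\gets$ the $\succ$-largest of the allocations $T[k-e_i]+_it$ with $k_i\ge1$
\EndFor
\State \textbf{return} any entry $T[k]$ with $\sum_i k_i=m$ that has a positive product and is EF1
\end{algorithmic}
\end{algorithm}

\paragraph{The auction}
Algorithm~\ref{alg:auction} is used only to prove that the last line of Algorithm~\ref{alg:main} finds an entry. It has a parameter $\eps>0$, and all agents have the same budget $B=\sum_g\max_iv_{ig}$. The ratios $\alpha_i$ always refer to the current prices. A bidder may exceed her budget, and she may bid on a good that she already holds.

\begin{algorithm}[ht]
\caption{\textit{Auction}$(\eps)$}\label{alg:auction}
\begin{algorithmic}[1]
\State For each good $g$, set $p_g\gets\max_iv_{ig}$ and give $g$ to an agent attaining this maximum.
\While{some agent $i$ has $\bp(\bx_i)<B$ and $\alpha_i>\eps$}
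\State Choose a good $g\in M$ with $v_{ig}/p_g=\alpha_i$.
\State Move $g$ to $\bx_i$ and set $p_g\gets(1+\eps)p_g$.
\EndWhile
\State \textbf{return} $(\bx,\bp)$
\end{algorithmic}
\end{algorithm}

\section{Analysis of Our Algorithms}\label{sec:ana}

We prove correctness in Section~\ref{sec:cor} and bound the running time in Section~\ref{sec:time}.

\subsection{Correctness}\label{sec:cor}

\begin{theorem}\label{thm:correct}
Algorithm~\ref{alg:main} always returns an allocation, and this allocation is EF1 and fPO.
\end{theorem}

We first identify the entries of the table and show that they are efficient.

\begin{lemma}\label{lem:table}
The entries of $T$ with a positive product are exactly the canonical allocations.
\end{lemma}

\begin{proof}
Each $T[k]$ has size vector $k$. We show by induction on $t$ that a canonical allocation $\bx$ of $[t]$ equals $T[s(\bx)]$. The case $t=0$ is clear. Otherwise write $\bx=\bx'+_it$. Then $\pi(\bx')>0$ and $v_{it}>0$. Giving $t$ to agent $i$ multiplies all products by $v_{it}$ and adds $in^t$ to all ranks, so it preserves $\succ$. Hence $\bx'$ is canonical, and $\bx'=T[s(\bx)-e_i]$. Thus $\bx$ is one of the allocations compared in line~3, and it is the largest of them.

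Conversely, if $\pi(T[k])>0$, then the $\succ$-largest allocation with size vector $k$ has a positive product. It is therefore canonical and equals $T[k]$.
\end{proof}

\begin{lemma}\label{lem:fpo}
Every product-maximal allocation $\bx$ of $M$ is fPO.
\end{lemma}

\begin{proof}
For distinct agents $i,j$, let $\rho_{ij}=\max_{g\in\bx_i}v_{jg}/v_{ig}$, with $\rho_{ij}=0$ if $\bx_i=\emptyset$. The product of the $\rho_{ij}$ around any cycle of distinct agents is at most $1$. Otherwise each agent on the cycle could pass a maximizing good to the next, which would keep the size vector and increase $\pi$.

Let $w_i$ be the largest product of the $\rho$'s along a walk that starts at $i$, where the empty walk has product $1$. The maximum exists because deleting a cycle from a walk does not decrease its product. Then $w_i\ge1$ and $w_i\ge\rho_{ij}w_j$, so $w_iv_{ig}\ge w_jv_{jg}$ for all $g\in\bx_i$ and $j\in N$. Hence $\bx$ maximizes the $w$-weighted sum of the agents' values over all fractional allocations. As the weights are positive, $\bx$ is fPO.
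\end{proof}

It remains to find a canonical allocation that is EF1. We turn to the auction.

\begin{lemma}\label{lem:auction}
The auction terminates, and the following conditions hold initially and after every bid.
\begin{enumerate}
\item[\rm(a)] If $g\in\bx_i$, then $v_{ig}>0$ and $\alpha_ip_g\le(1+\eps)v_{ig}$.
\item[\rm(b)] For every agent $j$ there is a good $h\in M$ with $\bp(\bx_j\setminus\{h\})\le B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Each bid multiplies some price $p_g$ by $1+\eps$, and this happens only while $p_g<\max_iv_{ig}/\eps$. So there are finitely many bids.

Initially $\alpha_i\le1$, each good is priced at its owner's value, and $\bp(M)=B$. Thus (a) and (b) hold. Now let agent $i$ bid on $g$. No ratio $\alpha_j$ increases, so (a) persists for the other goods. It holds for $g$ because $\alpha_ip_g=v_{ig}$ and $\alpha_i>0$ just before the bid. Condition (b) holds for $i$ with $h=g$, because $\bp(\bx_i)<B$ before the bid. Every other agent at most loses $g$, and her remaining goods keep their prices, so (b) persists for her.
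\end{proof}

\begin{lemma}\label{lem:exist}
Some product-maximal allocation of $M$ is EF1.
\end{lemma}

\begin{proof}
Let $(\bx,\bp)$ be an output of \textit{Auction}$(\eps)$. By (a), we have $\pi(\bx)>0$ and $\alpha_i\bp(\bx_i)\le(1+\eps)v_i(\bx_i)$. If $\bp(\bx_i)<B$, then $\alpha_i\le\eps$ because the auction has stopped. So every agent $i$ satisfies
\begin{equation}\label{eq:budget}
\alpha_i\max\{\bp(\bx_i),B\}\le(1+\eps)v_i(\bx_i)+\eps B.
\end{equation}
Together with (b), this gives, for all agents $i,j$,
\begin{equation}\label{eq:fair}
\min_{h\in M}v_i(\bx_j\setminus\{h\})\le\alpha_iB\le(1+\eps)v_i(\bx_i)+\eps B.
\end{equation}
Next, for every allocation $\by$ with $s(\by)=s(\bx)$, condition (a) gives
\begin{equation}\label{eq:product}
\pi(\by)\le\prod_{i\in N}\prod_{g\in\by_i}\alpha_ip_g=\prod_{i\in N}\prod_{g\in\bx_i}\alpha_ip_g\le(1+\eps)^m\pi(\bx).
\end{equation}
The equality holds because both sides contain each $p_g$ once and each $\alpha_i$ exactly $|\bx_i|$ times.

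There are finitely many allocations, so the same $\bx$ is output for a sequence of values of $\eps$ tending to $0$. Along this sequence $B$ is constant. The outer terms of \eqref{eq:fair} and \eqref{eq:product} then show that $\bx$ is EF1 and product-maximal.
\end{proof}

\begin{lemma}\label{lem:ties}
Some canonical allocation of $M$ is EF1.
\end{lemma}

\begin{proof}
For $\lambda>1$, consider the values $v'_{ig}=\lambda^{in^g}v_{ig}$. Under these values the product of $\bx$ is $\pi'(\bx)=\lambda^{r(\bx)}\pi(\bx)$. Choose $\lambda$ so close to $1$ that, for all allocations $\bx$ and $\by$,
\begin{enumerate}
\item[(i)] if $\bx$ is not EF1 for $v$, then it is not EF1 for $v'$;
\item[(ii)] if $\pi(\by)>\pi(\bx)$, then $\pi'(\by)>\pi'(\bx)$.
\end{enumerate}
This is possible because only finitely many strict inequalities have to be preserved.

Let $\bx$ be given by Lemma~\ref{lem:exist} for $v'$. Then $\pi(\bx)>0$, and $\bx$ is EF1 for $v$ by (i). Any $\by\succ\bx$ has $\pi'(\by)>\pi'(\bx)$: this follows from (ii) if $\pi(\by)>\pi(\bx)$, and from $r(\by)>r(\bx)$ otherwise. Since $\bx$ is product-maximal for $v'$, no such $\by$ has the size vector of $\bx$. Hence $\bx$ is canonical for $v$.
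\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:correct}]
By Lemmas~\ref{lem:table} and~\ref{lem:ties}, some entry passes the test in the last line of Algorithm~\ref{alg:main}. Any entry that passes is EF1, and it is fPO by Lemmas~\ref{lem:table} and~\ref{lem:fpo}.
\end{proof}

\begin{remark}
Ties cannot be broken arbitrarily. Let two agents both value four goods at $3,3,1,1$. All allocations have the same product, and every size vector has an allocation that is not EF1. The canonical allocation with size vector $(1,3)$ is $(\{1\},\{2,3,4\})$, which is EF1.
\end{remark}

\subsection{Running Time}\label{sec:time}

\begin{theorem}\label{thm:time}
For fixed $n$, Algorithm~\ref{alg:main} can be implemented with $O(m^n)$ arithmetic operations and comparisons. For rational values, all numbers involved have polynomial length.
\end{theorem}

\begin{proof}
The table has at most $(m+1)^n$ entries. For each entry we store its product, its rank, and the agent chosen in line~3. This takes $O(n)$ operations per entry. At most $(m+1)^{n-1}$ entries allocate all of $M$, and each of them can be recovered from the stored choices and tested for EF1 with $O(n^2m)$ operations. Apart from indices, every number used is a sum or product of at most $m$ input values, or an integer at most $mn^{m+1}$.
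\end{proof}

Theorems~\ref{thm:correct} and~\ref{thm:time} together prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:con}

For additive goods, some EF1 and fPO allocation is determined by its bundle sizes through a fixed, easily computed rule. With a fixed number of agents, one can simply try all size vectors. The method is exponential in $n$, and it would be interesting to find an equally elementary way to select a suitable size vector in time polynomial in both $n$ and $m$.

\appendix
\section{Proof of Theorem~\ref{thm:nash}}\label{ap:nash}

Call an allocation $\bx$ \emph{near-optimal} if $\prod_iv_i(\bx_i)\ge\mathrm{e}^{-n/\mathrm{e}}\prod_iv_i(\by_i)$ for every allocation $\by$. As in~\cite{BKV18,Mah24}, we reduce to identical valuations.

\begin{lemma}[Barman, Krishnamurthy, and Vaish~\cite{BKV18}]\label{lem:identical}
If all agents have the same nonnegative additive valuation, then every EF1 allocation is near-optimal.
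\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:nash}]
Among the entries that pass the test in the last line of Algorithm~\ref{alg:main}, return one that maximizes $\prod_i v_i(\bx_i)$. The time bounds are unchanged. It suffices to show that the allocation in Lemma~\ref{lem:ties} can be taken to be near-optimal.

Let $(\bx,\bp)$ be an output of \textit{Auction}$(\eps)$. Give each agent with $\bp(\bx_i)<B$ a new good of price $B-\bp(\bx_i)$, and let all agents value all goods at their prices. The bundle of agent $i$ is now worth $\max\{\bp(\bx_i),B\}$, and the enlarged allocation is EF1 by Lemma~\ref{lem:auction}(b). Any allocation $\by$ of $M$ can be extended to the new goods, so Lemma~\ref{lem:identical} gives
\[
\prod_i\max\{\bp(\bx_i),B\}\ge\mathrm{e}^{-n/\mathrm{e}}\prod_i\bp(\by_i).
\]
Multiplying by $\prod_i\alpha_i$, and using \eqref{eq:budget} and $v_i(\by_i)\le\alpha_i\bp(\by_i)$, we obtain
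\[
\prod_i\bigl((1+\eps)v_i(\bx_i)+\eps B\bigr)\ge\mathrm{e}^{-n/\mathrm{e}}\prod_iv_i(\by_i).
\]
Letting $\eps$ tend to $0$ shows that the allocation constructed in Lemma~\ref{lem:exist} is near-optimal.

Failure to be near-optimal is a strict inequality. So in Lemma~\ref{lem:ties} we may also require of $\lambda$ that every allocation that is not near-optimal for $v$ is not near-optimal for $v'$. The canonical EF1 allocation obtained there is then near-optimal for $v$.
\end{proof}

\end{document}
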